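\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BD}{\boldsymbol{\mathcal{B}}_{\mathcal{D}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{An Elementary Proof of Spectral Equivalence for a High-Contrast Preconditioner on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gorb, Kurzanova and Kuznetsov solve a diffusion problem with separated, highly conducting polygonal or polyhedral inclusions by writing its linear finite element discretization in saddle point form. Their main theorem says that, on conforming quasi-uniform meshes, the Schur complement of the limiting system is spectrally equivalent to the Neumann stiffness matrix of the inclusions. We give a short proof in two and three dimensions. One inequality is Cauchy--Schwarz. The other follows by testing with a single finite element function, whose values outside the inclusions are read off at reflected nodes. Its energy is bounded by a comparison of volumes and the Poincar\'e inequality. No extension theorem, trace theorem or quasi-interpolation operator is invoked.
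\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded domain with boundary $\Gamma$. The diffusion problem
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f \quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma,
\end{equation}
models a high-contrast composite when $\sigma=1+1/\varepsilon_i$ in separated polygonal or polyhedral inclusions $\D^1,\dots,\D^m$, with $0<\varepsilon_i\ll1$, and $\sigma=1$ elsewhere. Its P1-FEM matrix becomes ill-conditioned as the mesh size $h$ or the parameters $\varepsilon_i$ decrease.

Gorb, Kurzanova and Kuznetsov \cite{gkk} work instead with an equivalent system whose matrix is
\begin{equation}\label{E:saddle}
\boldsymbol{\mathcal{A}}_\varepsilon=\begin{bmatrix}\bA&\bB^T\\ \bB&-\boldsymbol{\Sigma}_\varepsilon\end{bmatrix}.
\end{equation}
Here $\bA$ is the discrete Dirichlet Laplacian in $\Omega$, and the contrast enters only through the small block $\boldsymbol{\Sigma}_\varepsilon$. Their preconditioner replaces $\bB\bA^{-1}\bB^T$ by the discrete Neumann Laplacian $\BD$ of the inclusions. It is justified by \cite[Theorem 1]{gkk}: on conforming quasi-uniform meshes these two matrices are spectrally equivalent, uniformly in $h$.

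The proof in \cite{gkk} passes through a sequence of eigenvalue problems, matrix square roots and a rank-one modification of $\BD$. It then takes the uniformity in $h$ from Widlund's finite element extension theorem \cite{widlund}. Gorb, Kramarenko and Kuznetsov \cite{gkrk} also obtain independence of the number and sizes of well separated inclusions, and rely on the same theorem. The matrix manipulations are easily avoided by a standard variational formula. The real difficulty is to extend a finite element function out of the inclusions with bounded energy.

Such extensions have a long history in fictitious domain and domain decomposition methods, see \cite{astr,widlund,tw}, and \cite{hz} for an explicit operator on star-shaped polygons. The shortest general argument known to us has two stages. The function is first extended by the Sobolev extension theorem. The result is regarded as an arbitrary element of $H^1$, so it is returned to the finite element space by a quasi-interpolant of Cl\'ement or Scott--Zhang type \cite{sz} that preserves the values on the interface. This stage needs local averages, trace estimates or a correction at the interface, and polynomial approximation on patches of elements.

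Below we show that on a quasi-uniform mesh this machinery can be left out. The mirror image of a piecewise linear function is a Lipschitz function, and its slope on an element is controlled by the few elements that the mirror image of this element meets. It can therefore simply be evaluated at the nodes. The mesh needs no symmetry, and the estimate uses only difference quotients and volumes. Apart from it, we need the Poincar\'e inequality and the existence of local reflections across a polyhedral boundary. Neither fact involves the mesh.

The ingredients have precedents. Gluing reflections by a partition of unity is the classical way to extend Sobolev functions, see \cite[Section 5.4]{evans}. Stability of nodal interpolation between non-nested meshes was proved by local arguments in \cite{cai,csz}, and our estimate is in the same spirit. Reflected finite element functions are used for sign-changing coefficients on meshes that are symmetric near the interface \cite{cc,bcc}, and a modified Cl\'ement operator is used there for general meshes \cite{nv}. A related extension for geometric graphs, in which the exterior graph is constructed rather than prescribed, appears in \cite{mvg}. Our contribution is the direct estimate on an arbitrary fitted quasi-uniform mesh and the resulting proof. The theorem itself is that of \cite{gkk}.

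\vspace{5pt}

Section \ref{S:form} gives the setting, states the theorem and reduces it to one lemma. That lemma is proved in Section \ref{S:proof}, and Section \ref{S:concl} contains conclusions. The two mesh-free facts mentioned above are justified in the Appendices.

\section{Problem Formulation and Main Results}\label{S:form}

As in \cite{gkk}, the domain $\Omega$ and the inclusions $\D^i$ are polygons if $d=2$ and polyhedra if $d=3$. These words have their usual meaning: a bounded connected open set that is the interior of a finitely triangulated manifold with boundary. Convexity and simple connectedness are not required. The closures $\overline{\D^i}$ are pairwise disjoint and lie in $\Omega$. We put $\D=\bigcup_i\D^i$ and $r_i=\diam\D^i$, and write $\|\cdot\|_G$ for the norm of $L^2(G)$ and $|G|$ for the volume of $G$.

The triangulation $\Omega_h$ of $\overline\Omega$ is conforming, and each $\overline{\D^i}$ is a union of its elements, which are closed simplices. Quasi-uniformity means that, for a fixed $\rho>0$,
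\begin{equation}\label{E:qu}
\text{each element has diameter at most $h$ and contains a ball of radius $\rho h$.}
\end{equation}

\subsection{The Saddle Point Problem and Its Preconditioner}

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on $\Omega_h$, and let $W_h$ consist of their restrictions to $\overline\D$. A bar denotes the vector of nodal values, so that $\overline v\in\mathbb{R}^N$ for $v\in V_h$ and $\overline\psi\in\mathbb{R}^n$ for $\psi\in W_h$. The matrices $\bA$, $\bB$ and the symmetric matrix $\BD$ are defined by
\begin{equation}\label{E:matr}
(\bA\overline u,\overline v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\quad
(\bB\overline v,\overline\psi)=\int_\D\nabla v\cdot\nabla\psi\,dx,\quad
(\BD\overline\psi,\overline\psi)=\|\nabla\psi\|_\D^2 .
\end{equation}
The matrix $\BD$ has one diagonal block per inclusion, and multiplying the $i$th block by $\varepsilon_i$ gives $\boldsymbol{\Sigma}_\varepsilon$. Taking $u/\varepsilon_i$ in $\D^i$, up to a constant, as an additional unknown turns the discretization of \eqref{E:pde} into a system with the matrix \eqref{E:saddle}. The preconditioner of \cite{gkk} is $\operatorname{diag}(\mathcal{P}_{\mathrm A},\BD)$, where $\mathcal{P}_{\mathrm A}$ is a preconditioner for $\bA$.

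\subsection{Main Result: Spectral Equivalence}\label{S:main}

\begin{theorem}\label{T:main}
Let the inclusions and the triangulation be as above. Then there is a constant $\mu^\star$, independent of $h$, such that
\begin{equation}\label{E:main}
1\le\frac{(\BD\overline\psi,\overline\psi)}{(\bB\bA^{-1}\bB^T\overline\psi,\overline\psi)}\le\mu^\star
\quad\text{for all}\quad 0\ne\overline\psi\in\mathrm{Im}\,\BD .
\end{equation}
Suppose in addition that each $\D^i$ is similar to one of finitely many fixed shapes, and lies at distance at least $\delta r_i$ from $\Gamma$ and from the other inclusions, with $\delta>0$. Then $\mu^\star$ can be chosen to depend only on these shapes, $\delta$ and $\rho$.
\end{theorem}

\noindent The first assertion is \cite[Theorem 1]{gkk}, with the lower constant $\mu_\star=1$. The second is the uniformity considered in \cite{gkrk}, and needs no separate estimate. An explicit value of $\mu^\star$ is given in \eqref{E:mu}. The proof consists of two facts.

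\begin{lemma}\label{L:max}
For every $\psi\in W_h$,
\begin{equation}\label{E:max}
(\bB\bA^{-1}\bB^T\overline\psi,\overline\psi)=\max_{0\ne v\in V_h}
\frac{\left(\int_\D\nabla\psi\cdot\nabla v\,dx\right)^2}{\|\nabla v\|_\Omega^2}.
\end{equation}
\end{lemma}

\noindent Indeed, the Cauchy--Schwarz inequality in the scalar product defined by $\bA$ gives $(\overline g,\overline v)^2\le(\bA^{-1}\overline g,\overline g)(\bA\overline v,\overline v)$, with equality for $\overline v=\bA^{-1}\overline g$. Take $\overline g=\bB^T\overline\psi$ and use \eqref{E:matr}.

\begin{lemma}\label{L:ext}
There is a constant $\mu^\star$, with the dependence stated in Theorem \ref{T:main}, for which the following holds. If $\psi\in W_h$ has zero mean on each inclusion, then some $v\in V_h$ satisfies
\[
v=\psi\ \text{ on }\overline\D,\qquad \|\nabla v\|_\Omega^2\le\mu^\star\|\nabla\psi\|_\D^2 .
\]
\end{lemma}

\noindent To deduce the theorem, note that $\|\nabla\psi\|_\D>0$ for $0\ne\overline\psi\in\mathrm{Im}\,\BD$. By the Cauchy--Schwarz inequality, the maximum in \eqref{E:max} is at most $\|\nabla\psi\|_\D^2$. Subtracting from $\psi$ its mean on each inclusion does not change $\nabla\psi$. Testing with the function $v$ of Lemma \ref{L:ext} then shows that the maximum is at least
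\[
\frac{\|\nabla\psi\|_\D^4}{\|\nabla v\|_\Omega^2}\ge\frac{\|\nabla\psi\|_\D^2}{\mu^\star}.
\]
These two bounds are \eqref{E:main}.

\section{Proof of Lemma \ref{L:ext}}\label{S:proof}

\subsection{Extension by reflected nodes}\label{S:constr}

The following choices are made once, independently of the mesh. As in \cite{gkk}, surround the sets $\overline{\D^i}$ by pairwise disjoint open neighborhoods $\hat\D^i\subset\Omega$. Cover $\partial\D^i$ by finitely many open sets $U_j\subset\hat\D^i$, $j\in I_i$, each carrying a \emph{reflection}, that is, a map $R_j:U_j\setminus\D\to\overline{\D^i}$ with
\begin{equation}\label{E:refl}
R_jx=x\ \text{ on }U_j\cap\partial\D,\qquad
L^{-1}|x-y|\le|R_jx-R_jy|\le L|x-y|.
\end{equation}
For example, where the boundary is a Lipschitz graph $x_d=\gamma(x')$, one takes $R_j(x',x_d)=(x',2\gamma(x')-x_d)$. Appendix \ref{A:refl} covers all polyhedra. The index sets $I_i$ are disjoint, and $J$ denotes the largest of their cardinalities.

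Choose smooth functions $0\le\theta_j\le1$, compactly supported in $U_j$, whose sum is $1$ on $\partial\D$. Enlarging $L$, we may assume that $|\nabla\theta_j|\le L/r_i$ for $j\in I_i$. Finally, let $P$ be a constant in the Poincar\'e inequality (Appendix \ref{A:poinc}):
\begin{equation}\label{E:poinc}
\|\psi\|_{\D^i}\le Pr_i\|\nabla\psi\|_{\D^i}\quad\text{if }\int_{\D^i}\psi\,dx=0,\qquad i\in\{1,\dots,m\}.
\end{equation}

Given $\psi$ as in Lemma \ref{L:ext}, set
\begin{equation}\label{E:w}
w(x)=\sum_j\theta_j(x)\,\psi(R_jx),\qquad x\in\overline\Omega\setminus\D,
\end{equation}
where the $j$th term is zero outside $U_j$. Then $w=\psi$ on $\partial\D$ and $w=0$ on $\Gamma$. Hence there is a function $v\in V_h$ with
\[
v=\psi\ \text{ at the nodes in }\overline\D,\qquad v=w\ \text{ at the nodes in }\overline\Omega\setminus\D .
\]
It coincides with $\psi$ on $\overline\D$, so only its energy outside $\D$ has to be estimated.

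\subsection{The energy estimate}

The letter $K$ will denote an element in $\overline\D$, and $T$ an element in $\overline\Omega\setminus\D$. Write $T\to K$ if $R_j(T\cap U_j)$ meets $K$ for some $j$. Put
\[
g_K=\bigl|\nabla\psi|_K\bigr|+\frac1{r_i}\max_K|\psi|\quad\text{for }K\subset\overline{\D^i},\qquad
M_T=\max_{K:\,T\to K}g_K,
\]
with $M_T=0$ if there is no such $K$.

\vspace{5pt}

\noindent{\bf I. The slope of $v$ on $T$ is controlled by $M_T$.}

\noindent Fix $x\in T$ and let $y\in T$ be sufficiently close to $x$. The terms of \eqref{E:w} with $x\notin U_j$ vanish at both points, and at most $J$ terms remain. For each of these, $R_jy$ lies in an element $K$ that also contains $R_jx$, because the elements not containing $R_jx$ are at a positive distance from it. Since $\psi$ is affine on $K$ and $T\to K$,
\begin{align*}
|\theta_j(y)\psi(R_jy)-\theta_j(x)\psi(R_jx)|
&\le|\psi(R_jy)-\psi(R_jx)|+|\theta_j(y)-\theta_j(x)|\,|\psi(R_jx)|\\
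&\le Lg_K|y-x|\le LM_T|y-x| .
\end{align*}
Thus $|w(y)-w(x)|\le JLM_T|y-x|$ for all $y\in T$ near $x$. The same bound follows for any two points $a,b\in T$: the last point $x$ of the segment $[a,b]$ with $|w(x)-w(a)|\le JLM_T|x-a|$ can only be $b$.

The values of $v$ at the vertices of $T$ therefore differ by at most $JLM_Th$. As $v$ is affine on $T$, this bounds its oscillation on $T$. Its oscillation on a ball of radius $\rho h$ in $T$ is $2\rho h|\nabla v|$, whence
\begin{equation}\label{E:slope}
|\nabla v|\le\frac{JL}{2\rho}\,M_T\quad\text{on }T.
\end{equation}

\noindent{\bf II. The elements $T$ with $T\to K$ have total volume $O(|K|)$.}

\noindent Fix $K\subset\overline{\D^i}$. At most $J$ of the sets $R_j^{-1}(K)$ are nonempty, since this requires $j\in I_i$. By \eqref{E:refl}, each has diameter at most $Lh$, so the elements meeting it lie in one ball of radius $(L+1)h$. Since $K$ contains a ball of radius $\rho h$,
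\begin{equation}\label{E:vol}
\sum_{T:\,T\to K}|T|\le J\left(\frac{L+1}{\rho}\right)^d|K| .
\end{equation}

\noindent{\bf III. Summation.}

\noindent Use \eqref{E:slope}, bound $M_T^2$ by the sum of $g_K^2$ over all $K$ with $T\to K$, and apply \eqref{E:vol}:
\[
\|\nabla v\|_{\Omega\setminus\D}^2
\le\frac{J^2L^2}{4\rho^2}\sum_Kg_K^2\sum_{T:\,T\to K}|T|
\le\frac{J^3L^2(L+1)^d}{4\rho^{d+2}}\sum_K|K|\,g_K^2 .
\]
If $\psi_0,\dots,\psi_d$ are the values of $\psi$ at the vertices of $K$, the P1 mass matrix gives
\[
\|\psi\|_K^2=\frac{|K|}{(d+1)(d+2)}\Bigl[\sum_k\psi_k^2+\Bigl(\sum_k\psi_k\Bigr)^2\Bigr]\ge\frac{|K|}{20}\max_K|\psi|^2 .
\]
Together with \eqref{E:poinc}, this yields
\[
\sum_K|K|\,g_K^2\le2\|\nabla\psi\|_\D^2+40\sum_i\frac{\|\psi\|_{\D^i}^2}{r_i^2}\le2(1+20P^2)\|\nabla\psi\|_\D^2 .
\]
Adding the energy inside $\D$, we obtain $\|\nabla v\|_\Omega^2\le\mu^\star\|\nabla\psi\|_\D^2$ with
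\begin{equation}\label{E:mu}
\mu^\star=1+\frac{J^3L^2(L+1)^d\,(1+20P^2)}{2\rho^{d+2}},
\end{equation}
which does not depend on $h$.

Under the additional assumption of Theorem \ref{T:main}, the $\delta r_i/2$-neighborhoods of the inclusions are disjoint and lie in $\Omega$, so they can serve as the sets $\hat\D^i$. Make the choices of Section \ref{S:constr} once for each shape and transfer them by similarities. This preserves $J$, $L$ and $P$, which therefore depend only on the shapes and $\delta$. \hfill$\Box$

\section{Conclusions}\label{S:concl}

The spectral equivalence of $\BD$ and $\bB\bA^{-1}\bB^T$ on quasi-uniform meshes follows by inserting one explicit function into \eqref{E:max}. Its independence of $h$ comes from the volume comparison \eqref{E:vol}. This comparison uses the fact that an element and the elements near its mirror image have comparable sizes, which the quasi-uniformity assumed in \cite{gkk} guarantees. For meshes that are only shape regular, which lie outside that theorem, quasi-interpolation remains the natural tool.

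\section{Appendices}

\subsection{Existence of reflections}\label{A:refl}

Let $G$ be an inclusion and $p\in\partial G$. Suppose that, in an open neighborhood $U$ of $p$ and in suitable Cartesian coordinates, $G$ is given by $x_d<\gamma(x')$ with $\gamma$ Lipschitz on $\mathbb{R}^{d-1}$. The map $R(x',x_d)=(x',2\gamma(x')-x_d)$ is Lipschitz and is its own inverse, so it is bi-Lipschitz. It fixes the graph and maps $(U\cap R(U))\setminus G$ into $\overline G$. This gives \eqref{E:refl} for all polygons and all Lipschitz polyhedra.

A polyhedron may have vertices at which its boundary is not a graph, as with two crossed bricks. For these we use the following geometric fact \cite[Theorem 4.1]{licht}. \emph{Let $G\subset\mathbb{R}^3$ be the interior of a compact, finitely triangulated manifold with boundary. Then each $p\in\partial G$ has a closed neighborhood $U$ and a bi-Lipschitz map $F$ of $U$ onto $[-1,1]^3$ that sends $U\cap G$ onto the part $y_3<0$ and $U\cap\partial G$ onto the part $y_3=0$.} We then take $R=F^{-1}\circ S\circ F$ in the interior of $U$, where $S(y_1,y_2,y_3)=(y_1,y_2,-y_3)$.

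In either case the neighborhood can be intersected with $\hat\D^i$, and finitely many such neighborhoods cover the compact boundary.

\subsection{The Poincar\'e inequality}\label{A:poinc}

We recall the classical direct proof of \eqref{E:poinc}, to show that it needs no extension theorem. Let $\psi$ be continuous and piecewise linear, and let $\psi_Q$ be its mean on $Q$. If $Q$ is convex, then for almost all $(x,y)\in Q\times Q$,
\[
|\psi(x)-\psi(y)|^2\le(\diam Q)^2\int_0^1|\nabla\psi((1-t)x+ty)|^2\,dt .
\]
Integrate over $Q\times Q$, replacing the variable $x$ by $(1-t)x+ty$ when $t\le1/2$, and the variable $y$ otherwise. The result is
\[
\|\psi-\psi_Q\|_Q^2\le2^{d-1}(\diam Q)^2\|\nabla\psi\|_Q^2 .
\]
If a Poincar\'e inequality holds on two sets $Q,Q'$ with $|Q\cap Q'|>0$, it holds on their union, because
\[
|Q\cap Q'|^{1/2}\,|\psi_Q-\psi_{Q'}|\le\|\psi-\psi_Q\|_Q+\|\psi-\psi_{Q'}\|_{Q'}
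\]
and the mean is the best constant approximation in $L^2$.

Now fix one triangulation of $\overline{\D^i}$, independent of $h$. Take its simplices, together with a small ball in $\D^i$ around the center of each interior face of dimension $d-1$. Removing the faces of lower dimension does not disconnect $\D^i$. Hence these finitely many convex sets can be ordered so that each one after the first meets the union of its predecessors in positive volume, and \eqref{E:poinc} follows.

\begin{thebibliography}{99}

\bibitem{astr} G.~P. Astrakhantsev, Method of fictitious domains for a second-order elliptic equation with natural boundary conditions, \emph{USSR Comput. Math. Math. Phys.} 18 (1978), 114--121.

\bibitem{bcc} A.-S. Bonnet-Ben Dhia, C. Carvalho and P. Ciarlet, Jr., Mesh requirements for the finite element approximation of problems with sign-changing coefficients, \emph{Numer. Math.} 138 (2018), 801--838.

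\bibitem{cai} X.-C. Cai, The use of pointwise interpolation in domain decomposition methods with nonnested meshes, \emph{SIAM J. Sci. Comput.} 16 (1995), 250--256.

\bibitem{csz} T.~F. Chan, B.~F. Smith and J. Zou, Overlapping Schwarz methods on unstructured meshes using non-matching coarse grids, \emph{Numer. Math.} 73 (1996), 149--167.

\bibitem{cc} L. Chesnel and P. Ciarlet, Jr., T-coercivity and continuous Galerkin methods: application to transmission problems with sign changing coefficients, \emph{Numer. Math.} 124 (2013), 1--29.

\bibitem{evans} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{gkrk} Y. Gorb, V. Kramarenko and Y. Kuznetsov, Preconditioned iterative methods for diffusion problems with high-contrast inclusions, arXiv:1808.00627 (2018).

\bibitem{gkk} Y. Gorb, D. Kurzanova and Y. Kuznetsov, A robust preconditioner for high-contrast problems, arXiv:1801.01578 (2018).

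\bibitem{hz} J. Huang and J. Zou, Construction of explicit extension operators on general finite element grids, \emph{Appl. Numer. Math.} 43 (2002), 211--227.

\bibitem{licht} M.~W. Licht, Smoothed projections over weakly Lipschitz domains, \emph{Math. Comp.} 88 (2019), 179--210; arXiv:1612.02756.

\bibitem{mvg} S. Mercer and Y. van Gennip, Uniform Sobolev inequalities on geometric graphs, arXiv:2607.16948 (2026).

\bibitem{nv} S. Nicaise and J. Venel, A posteriori error estimates for a finite element approximation of transmission problems with sign changing coefficients, arXiv:1009.3147 (2010).

\bibitem{sz} L.~R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990), 483--493.

\bibitem{tw} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\bibitem{widlund} O.~B. Widlund, An extension theorem for finite element spaces with three applications, in \emph{Numerical Techniques in Continuum Mechanics}, Notes Numer. Fluid Mech. 16, Vieweg, 1987, 110--122.

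\end{thebibliography}

\end{document}
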